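# Solving Strongly Monotone Lipschitzian Variational Inequalities on an Intersection of Level Sets with Optimal Deterministic Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an $L$-Lipschitzian, $\eta$-strongly monotone operator on a real Hilbert space. Let $C\ne\emptyset$ be a finite intersection of level sets of convex functions whose subgradients exist and are bounded on bounded sets. He and Yang solved VI$(C,F)$ by projections onto half-spaces, without a rate of convergence. We obtain a rate for every such problem, with no constraint qualification or error bound. It depends on a concave function that measures the effect of loosening the constraints, and on the Hölder exponent $\nu\in[0,1]$ of their gradients; $\nu=0$ needs no extra assumption. A relaxed algorithm attains this rate knowing only $\eta$. A self-adaptive algorithm that knows no constants attains it after a problem-dependent initial phase. In infinite dimension and for $L\ge2\eta$, we prove that the bound is worst-case optimal among deterministic methods for every concave modulus and every $\nu$, up to constant factors in the accuracy and in the number of oracle calls.

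## 1. Introduction

Let $H$ be a real Hilbert space. The variational inequality VI$(C,F)$, which goes back to Stampacchia [1], asks for $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$
Throughout, $F:H\to H$ is $L$-Lipschitzian and $\eta$-strongly monotone, $\kappa=L/\eta$, and
$$C=\{x\in H:c(x)\le0\}\neq\emptyset,\qquad c=\max_{1\le i\le m}c_i.$$
Each $c_i:H\to\mathbb R$ is convex and subdifferentiable, and $\partial c_i$ is bounded on bounded sets. The solution $x^*$ then exists and is unique.

Following Fukushima [2], He and Yang [3] replaced the level sets by half-spaces $C_n^i$ obtained by linearizing the $c_i$. Their main result, written for $m=2$, is the following.

**Theorem 1** ([3, Theorem 10]). *Let $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Let $x_1\ne x_0$ and $\mu_n=\langle Fx_n-Fx_{n-1},x_n-x_{n-1}\rangle/\|Fx_n-Fx_{n-1}\|^2$, with $\mu_n=\mu_{n-1}$ if $x_n=x_{n-1}$. Then the iteration $x_{n+1}=P_{C_n^2}P_{C_n^1}(x_n-\lambda_n\mu_nFx_n)$ converges strongly to $x^*$.*

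The theorem gives no rate, and the iteration is slow even on easy problems. In $\mathbb R^2$ take $Fx=x-a$ with $a=(1,2)$, $c_1(\xi_1,\xi_2)=\xi_2$ and $c_2(\xi_1,\xi_2)=\xi_1+\xi_2$. Then $x^*=0$ and $\mu_n=1$. The product of the two projections is nonexpansive and positively homogeneous, and it maps $a$ to $(\frac12,-\frac12)$. Hence $\|x_n\|+\|x_{n+1}\|\ge\lambda_n/\sqrt2$, so the errors are not summable for any admissible $(\lambda_n)$.

Strong convergence was later extended to boundedly Lipschitzian operators [4] and to more general outer approximations [5]. The closest quantitative results are these.

- For strongly monotone variational inequalities with smooth constraints, Yao, Jolaoso, Shehu and Yao [6] obtain $O(1/n)$ for the gap and the constraint violation. Wu, Luo and Ouyang [7] give parameter-free gap bounds for monotone operators and smooth constraints under Slater's condition.
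- For smooth strongly convex programs with Lagrange multipliers and known $\eta$, Zhang and Lan [8] obtain the optimal linear rate. Lin and Zhang [9] dispense with knowledge of the growth modulus but still use multipliers. Deng, Lan and Lin [10] treat Hölder smooth convex programs, measuring objective value and violation.
- Under Hölderian error bounds, rates are known for Halpern's best approximation method [11] and for simple bilevel minimization [12–14].

We keep the hypotheses of Theorem 1 and estimate the distance to $x^*$ itself. The operator need not be a gradient, and multipliers and error bounds need not exist. To each problem we attach a concave function $\varphi$ with $\varphi(0+)=0$. Let $\psi\ge\varphi$ be a concave increasing bijection of $[0,\infty)$. Suppose that the constraints have $\nu$-Hölder gradients with constant $M$ on a suitable ball, which for $\nu=0$ is no restriction. We reach distance $O(\varepsilon)$ with
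$$O\Bigg(\kappa\ln\frac1\varepsilon+\int_\varepsilon^1\Big(\frac{Ms^{1+\nu}}{\psi^{-1}(\eta s^2)}\Big)^{\frac2{1+3\nu}}\frac{ds}s\Bigg)\tag{2}$$
oracle calls, plus a problem-dependent number independent of $\varepsilon$ (Theorems 7 and 8). The self-adaptive algorithm does so without knowing $L,\eta,M,\nu$ or $\psi$. On the example above it converges linearly.

Theorem 10 shows that, in infinite dimension and for $\kappa\ge2$, (2) is the deterministic worst-case complexity for every $\psi$ and $\nu$, up to constant factors in $\varepsilon$ and in the count.

Several ingredients are borrowed. The operator step is Tseng's [15]. Linearization at averaged points comes from accelerated level methods [16] and was applied to constraints in [7, 8, 13]. The Hölder summation in Lemma 5 also follows [16]. Restarts go back to [17], parallel runs are used in [18], and a value function is used for bilevel problems in [14]. The lower bounds use resisting oracles [19], local smoothing [20] and tridiagonal chains [21, 22]. To our knowledge, the new parts are the characterization (2), the test that selects a run in Algorithm 2, and the chain that realizes an arbitrary modulus when $\nu=1$.

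Section 2 introduces $\varphi$ and collects the lemmas. Section 3 presents a relaxed algorithm for known $\eta$ and then its self-adaptive version. Section 4 proves optimality.

## 2. Preliminaries

We use the following conventions.

(i) $G=\|Fx^*\|$, $t^+=\max\{t,0\}$ and $\ln^+t=(\ln t)^+$.

(ii) $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$.

(iii) An *oracle call* at $x$ returns $Fx$ and, for each $i$, the value $c_i(x)$ and a subgradient $g_i(x)$. Only oracle calls are counted.

Smoothness on a set $B$ is measured by constants $\nu\in[0,1]$ and $M>0$ such that
$$c_i(x)\le c_i(y)+\langle g_i(y),x-y\rangle+M\|x-y\|^{1+\nu},\quad x,y\in B,\ 1\le i\le m.\tag{3}$$
This holds on a convex set where the gradients are $\nu$-Hölder with constant $M$. With $\nu=0$ it holds on every bounded set, for any $M\ge2\max_i\sup_B\|g_i\|$. We put
$$q=(1+3\nu)/2\in[\tfrac12,2].$$

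**Lemma 2** (see [15]). *Let $Q\ni x^*$ be closed and convex, $\tau>0$, $w=P_Q(x-\tau Fx)$ and $x'=w-\tau(Fw-Fx)$. Then*
$$\|x'-x^*\|^2\le\|x-x^*\|^2-\|w-x\|^2+\tau^2\|Fw-Fx\|^2-2\tau\langle Fw,w-x^*\rangle.$$

*Proof.* The projection inequality $\langle x-\tau Fx-w,x^*-w\rangle\le0$ gives
$$\|w-x^*\|^2\le\|x-x^*\|^2-\|w-x\|^2-2\tau\langle Fx,w-x^*\rangle.$$
Insert this in the expansion of $\|(w-x^*)-\tau(Fw-Fx)\|^2$. □

The function that governs our rates is
$$\varphi(r)=\sup\Big\{\langle Fx^*,x^*-x\rangle-\frac\eta2\|x-x^*\|^2:\ c(x)\le r\Big\},\quad r\ge0.\tag{4}$$

**Lemma 3.** *The function $\varphi$ is finite, nondecreasing, concave and continuous, and $\varphi(0)=0$. Moreover:*

(i) *If $Fx^*+\sum\lambda_i\zeta_i=0$ with $\zeta_i\in\partial c_i(x^*)$, $\lambda_i\ge0$ and $\lambda_ic_i(x^*)=0$, then $\varphi(r)\le r\sum\lambda_i$.*

(ii) *If $\operatorname{dist}(x,C)\le\Lambda(c(x)^+)^\gamma$ for $\|x-x^*\|\le2G/\eta$, where $\Lambda,\gamma>0$, then $\varphi(r)\le G\Lambda r^\gamma$.*

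(iii) *If $Fx=\eta x$, then $x^*=P_C0$ and $\varphi(r)=\frac\eta2\sup\{\|x^*\|^2-\|x\|^2:c(x)\le r\}$.*

*Proof.* Let $h(x)$ be the expression maximized in (4). It is concave and at most $G^2/(2\eta)$. It vanishes at $x^*$, and by (1) it is nonpositive on $C$. Since $c$ is convex, the first assertions follow, except continuity at $0$.

For this, choose $x_n$ with $c(x_n)\le1/n$ and $h(x_n)\ge\varphi(1/n)-1/n$. The sequence is bounded, so it has a weak cluster point $x$. Both $c$ and $-h$ are weakly lower semicontinuous. Hence $x\in C$ and $\varphi(0+)\le h(x)\le0$.

In (i), $h(x)\le\sum\lambda_i\langle\zeta_i,x-x^*\rangle\le\sum\lambda_ic_i(x)$. In (ii), $h$ is negative outside the ball, and (1) gives $h(x)\le G\operatorname{dist}(x,C)$. For (iii), expand the square. □

A *modulus* is a concave increasing bijection $\psi$ of $[0,\infty)$. Every problem has a modulus $\psi\ge\varphi$, for example $\varphi(r)+r$. Given $\psi,\nu,M$, define
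$$\rho(s)=\psi^{-1}(\eta s^2),\qquad K(s)=\Big(\frac{Ms^{1+\nu}}{\rho(s)}\Big)^{1/q},\qquad\mathcal I(a,b)=\int_a^bK(s)\frac{ds}s.$$
Since $\psi(r)/r$ is nonincreasing, so is $s^2/\rho(s)$. Therefore
$$s^{(1-\nu)/q}K(s)\ \text{ and }\ K(s)\ \text{ are continuous and nonincreasing.}\tag{5}$$

The last lemma is the usual resisting oracle argument.

**Lemma 4** (see [19]). *Let $\dim H=\infty$, and consider a family of problems indexed by the orthonormal sequences $(e_i)_{i\ge1}$. Suppose that, for every $t\geq1$, the oracle's answer at any $x\perp e_t,e_{t+1},\dots$ depends only on $x,e_1,\dots,e_t$. Then, for any deterministic method making $n$ calls, the family contains a problem on which the output is orthogonal to all $e_i$ with $i>n$.*

*Proof.* After the $t$th query, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to the first $t$ queries, and answer accordingly. At the end, complete the sequence with vectors orthogonal to all queries and to the output. All answers given are correct for this sequence. □

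## 3. Iterative Algorithms

Both algorithms are built from the following procedure, which uses no constant of the problem.

**The sweep $\mathcal S(u,T,r)$.** Let $u\in H$ and $T,r>0$. For $N=1,2,4,\dots$ make the following trial, until one succeeds. Put $x_0=z_0=u$ and
$$a_t=\frac{2t}{N(N+1)},\qquad A_t=\sum_{\tau=1}^ta_\tau,\qquad\alpha_t=\frac{a_t}{A_t}=\frac2{t+1}.$$
For $t=1,\dots,N$ compute
$$\begin{aligned}
y_t&=(1-\alpha_t)z_{t-1}+\alpha_tx_{t-1},\\
Q_t&=\{x:c_i(y_t)+\langle g_i(y_t),x-y_t\rangle\le0,\ 1\le i\le m\},\\
w_t&=P_{Q_t}(x_{t-1}-Ta_tFx_{t-1}),\\
x_t&=w_t-Ta_t(Fw_t-Fx_{t-1}),\\
z_t&=(1-\alpha_t)z_{t-1}+\alpha_tw_t.
\end{aligned}$$
Abandon the trial as soon as one of the following tests fails:
$$Ta_t\|Fw_t-Fx_{t-1}\|\le\tfrac12\|w_t-x_{t-1}\|,\qquad A_tc(z_t)\le r.\tag{6}$$
The successful trial returns $z_N$.

A step uses at most four oracle calls. The projection onto $Q_t\supset C$ reduces to a quadratic program in $m$ variables. If smoothness is not to be exploited, one may replace $c_1,\dots,c_m$ by the single function $c$. This leaves $\varphi$ unchanged and makes $Q_t$ one half-space (or $H$), and all results below apply with $\nu=0$.

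With the successful trial we associate the functions
$$E(v)=\sum_{t=1}^Na_t\langle Fw_t-Fv,w_t-v\rangle,\qquad V(v)=\sum_{t=1}^Na_t\|w_t-v\|^2.$$
Since $A_tz_t=\sum_{\tau\le t}a_\tau w_\tau$ and $A_N=1$, they satisfy
$$\|z_N-v\|^2\le V(v)\le E(v)/\eta.\tag{7}$$

**Lemma 5.** *The sweep terminates, and*
$$TE(x^*)\le\|u-x^*\|^2+2T\varphi(r).\tag{8}$$
*Let $b>0$ with $b^2\ge\|u-x^*\|^2+2T\varphi(r)$, and let (3) hold on the ball of radius $2b+G/\eta$ about $x^*$. Then the number of calls is*
$$\lesssim1+TL+(Mb^{1+\nu}/r)^{1/q}.$$

*Proof.* Consider a trial in which the first test in (6) holds up to step $t$. Put
$$d_\tau=\|w_\tau-x_{\tau-1}\|,\qquad D_t^2=\sum_{\tau\le t}d_\tau^2,\qquad E_t=\sum_{\tau\le t}a_\tau\langle Fw_\tau-Fx^*,w_\tau-x^*\rangle.$$
We have $E_t\ge\eta A_t\|z_t-x^*\|^2$. By (4), the concavity of $\varphi$ and $A_t\le1$,
$$\begin{aligned}
\sum_{\tau\le t}a_\tau\langle Fw_\tau,w_\tau-x^*\rangle&=E_t+A_t\langle Fx^*,z_t-x^*\rangle\\
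&\ge\tfrac12E_t-A_t\varphi(c(z_t)^+)\ge\tfrac12E_t-\varphi(A_tc(z_t)^+).
\end{aligned}$$
Summing Lemma 2 therefore gives
$$\|x_t-x^*\|^2+\tfrac34D_t^2+TE_t\le\|u-x^*\|^2+2T\varphi(A_tc(z_t)^+).\tag{9}$$
For a successful trial, $t=N$ yields (8).

We next show that a trial succeeds whenever
$$N\ge4TL,\qquad N^q\ge6Mb^{1+\nu}/r.\tag{10}$$
Here $Ta_t\le1/(2L)$, so the first test always holds. Suppose that the second first fails at step $t$, say $A_tc(z_t)=\lambda r$ with $\lambda>1$.

By (9), $\|x_\tau-x^*\|\le b$ for $\tau<t$. Since $x^*\in Q_\tau$, it follows that
$$\|w_\tau-x^*\|\le b+\frac{G+Lb}{2L}\le2b+\frac G\eta,\qquad\tau\le t.$$
Thus (3) applies to $y_\tau$ and $z_\tau$, whose distance is $\alpha_\tau d_\tau$. The linearization of $c_i$ at $y_\tau$ is nonpositive at $w_\tau$ and is at most $c_i(z_{\tau-1})$ at $z_{\tau-1}$. Hence, with $A_0=0$,
$$A_\tau c_i(z_\tau)\le A_{\tau-1}c_i(z_{\tau-1})+Ma_\tau\alpha_\tau^\nu d_\tau^{1+\nu}.$$
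Now $a_\tau\alpha_\tau^\nu\le4N^{-1-\nu}$, and Hölder's inequality gives $\sum_{\tau\le t}d_\tau^{1+\nu}\le N^{(1-\nu)/2}D_t^{1+\nu}$. Summation yields
$$\lambda r\le4MD_t^{1+\nu}N^{-q}.$$
On the other hand, $\varphi(\lambda r)\le\lambda\varphi(r)$, so (9) gives $D_t^2\le\frac43\lambda b^2$. Since $(1+\nu)/2\le1$, we obtain
$$\lambda r\le\tfrac{16}3\lambda Mb^{1+\nu}N^{-q}<\lambda r,$$
a contradiction.

Because $N$ doubles between trials, (10) gives the stated count. The sweep always terminates, since (3) holds with $\nu=0$ on every ball. □

Fix $v_0\in H$ and $r_0>0$, and put $r_j=2^{-j}r_0$. The *run with parameter $T$* is the sequence
$$v_j=\mathcal S(v_{j-1},T,r_j),\quad j\ge1.\tag{11}$$
At any moment its *current point* is the last $v_j$ computed. The first algorithm is meant for the case where $\eta$ is known.

**Algorithm 1.** Choose $v_0\in H$, $r_0>0$ and $T\in[64/\eta,128/\eta]$, and execute the run (11).

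For the analysis, let $\psi\ge\varphi$ be a modulus and write
$$R_j=\|v_j-x^*\|,\qquad s_j=\sqrt{\psi(r_j)/\eta},\qquad\bar s_j=\max\{4^{-j}R_0,s_j\}.$$
Call $(\psi,\nu,M)$ *admissible* if, in addition, (3) holds on the ball of radius $34\bar s_0+G/\eta$ about $x^*$. Every problem has an admissible triple with $\nu=0$. For $0<\varepsilon\le s_0$ put
$$\mathcal N(\varepsilon)=\kappa\ln\frac{2\bar s_0}\varepsilon+\mathcal I\Big(\frac\varepsilon2,s_0\Big)+\Big(\frac{MR_0^{1+\nu}}{r_0}\Big)^{1/q}+\kappa\ln^+\frac\kappa{K(s_0)}.\tag{12}$$
The last two terms do not depend on $\varepsilon$.

**Lemma 6.** *There is an absolute constant $\Gamma$ with the following property. Let $(\psi,\nu,M)$ be admissible and $0<\varepsilon\le s_0$. Suppose that a run with $T\le128/\eta$ has made at least $\Gamma\mathcal N(\varepsilon)$ calls, and that each sweep completed so far satisfies*
$$R_j^2\le\tfrac1{16}R_{j-1}^2+16s_j^2+\varepsilon^2.\tag{13}$$
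*Then its current point is within $5\varepsilon$ of $x^*$.*

*Proof.* Concavity gives $s_{j-1}^2\le2s_j^2$. By induction, the computed points satisfy
$$R_j^2\le16^{-j}R_0^2+19s_j^2+2\varepsilon^2\le22\max\{\bar s_j,\varepsilon\}^2.$$
Let $J$ be the first index with $\bar s_J\le\varepsilon$. It suffices to show that $J$ sweeps have been completed.

If $j<J$ and $v_j$ has been computed, then $R_j^2+2T\varphi(r_{j+1})\le(22+256)\bar s_j^2$. By Lemma 5 with $b=17\bar s_j$, sweep $j+1$ takes
$$\lesssim\kappa+(M\bar s_j^{1+\nu}/r_j)^{1/q}\tag{14}$$
calls. We sum (14) over $0\le j<J$.

For the indices with $\bar s_j=4^{-j}R_0$, the second terms are dominated by a geometric series with sum $\lesssim(MR_0^{1+\nu}/r_0)^{1/q}$.

For the other indices, $\bar s_j=s_j>\varepsilon$, and the second term is
$$\lesssim\int_{s_j/2}^{s_j}(Ms^{1+\nu}/r_j)^{1/q}\,\frac{ds}s.$$
The inequality $s\le s_j$ means $r_j\ge\rho(s)$, and the sum of $r_j^{-1/q}$ over such $j$ is at most $4\rho(s)^{-1/q}$. These terms therefore add up to $\lesssim\mathcal I(\varepsilon/2,s_0)$.

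It remains to bound $\kappa J$. We have $J\le1+\max\{\log_4(\bar s_0/\varepsilon),\log_2(r_0/\rho(\varepsilon))\}$, and
$$\frac{r_0}{\rho(\varepsilon)}=\Big(\frac{s_0}\varepsilon\Big)^{1+\nu}\Big(\frac{K(\varepsilon)}{K(s_0)}\Big)^q,\qquad
\kappa\ln\frac{K(\varepsilon)}{K(s_0)}\le K(\varepsilon)+\kappa\ln^+\frac\kappa{K(s_0)}.$$
By (5), $K(\varepsilon)\ln2\le\mathcal I(\varepsilon/2,s_0)$. Hence $\kappa J\lesssim\mathcal N(\varepsilon)$.

For a suitable absolute $\Gamma$, the bounds (14) thus total less than $\Gamma\mathcal N(\varepsilon)$. A run that has made that many calls cannot still be in one of its first $J$ sweeps. □

**Theorem 7.** *The sequence $(v_j)$ of Algorithm 1 converges strongly to $x^*$. For every admissible $(\psi,\nu,M)$ and every $\varepsilon\in(0,s_0]$, the current point is within $5\varepsilon$ of $x^*$ whenever at least $\Gamma\mathcal N(\varepsilon)$ calls have been made.*

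*Proof.* By (7), (8) and $T\eta\ge64$,
$$R_j^2\le\tfrac1{64}R_{j-1}^2+2\varphi(r_j)/\eta.\tag{15}$$
So (13) holds for every $\varepsilon$, and Lemma 6 applies. Convergence follows because an admissible triple exists. □

To remove the knowledge of $\eta$, we interleave runs with different values of $T$. The difficulty is to decide which run to trust: its points may be infeasible, and its error bound involves the unknown $\varphi$. We use the quotient $E(v)/V(v)$, an averaged form of the secant estimate of $\eta$ in [3], evaluated at points produced by the other runs.

**Algorithm 2.** Choose $v_0\ne v'$ in $H$ and $r_0>0$, and put
$$T_k=2^k\frac{\|v'-v_0\|}{\|Fv'-Fv_0\|},\quad k\ge0.$$
Let run $k$ be (11) with $T=T_k$; it may be suspended between oracle calls. Start with the *leader* $p=0$. In round $n=1,2,\dots$ do the following.

1. For each $i\ge1$ such that $i^2$ divides $n$, advance run $p+i-1$ by one call.
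2. Test whether
$$T_pE(v)\ge64V(v)\tag{16}$$
for every completed sweep of run $p$ and the current point $v$ of every run $k>p$. If not, increase $p$ by one and repeat this step.
3. Output the current point $\hat x_n$ of run $p$.

Step 2 involves finitely many distinct points, at which $F$ is already known, so it needs no oracle calls. For each sweep it is enough to store the weighted means of $w_t$, $Fw_t$, $\|w_t\|^2$ and $\langle Fw_t,w_t\rangle$. Since $\sum i^{-2}<2$, the first $n$ rounds use at most $2n+2$ calls, including the two that define $T_0$.

**Theorem 8.** *Algorithm 2 is well defined, and $\hat x_n\to x^*$ strongly. There are an integer $n_0$, depending on the problem and the starting data, and an absolute constant $\Gamma'$ such that the following hold for every admissible $(\psi,\nu,M)$.*

(i) *If $0<\varepsilon\le s_0$ and $n\ge n_0+\Gamma\mathcal N(\varepsilon)$, then $\|\hat x_n-x^*\|\le5\varepsilon$.*

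(ii) *If $0<\varepsilon\le s_0/(45\kappa)$ and $n\ge\Gamma'\ln^2(2\kappa)\,\mathcal N(\varepsilon)$, then $\|\hat x_n-x^*\|\le225\kappa\varepsilon$.*

*Proof.* Let $k^*$ be the first index with $T_{k^*}\ge64/\eta$. Since $1/L\le T_0\le1/\eta$, we have $T_{k^*}<128/\eta$ and $k^*\le7+\log_2\kappa$. Thus run $k^*$ is an instance of Algorithm 1. By (7) it passes every test (16). Hence step 2 terminates, and $p\le k^*$ always.

The first $n$ rounds split into at most $k^*+1$ intervals on which the leader is constant. So, if $p$ is the leader after round $n$, each run $k\in[p,k^*]$ has received at least
$$n/(k^*+1)^2-(k^*+1)\tag{17}$$
calls.

Suppose that sweep $j$ of run $p$ passes (16) at a point $v$, and put $\delta=\|v-x^*\|$. Expanding about $x^*$ gives
$$V(v)\ge\tfrac12V(x^*)-\delta^2,\qquad E(v)\le E(x^*)+2L\delta\sqrt{V(x^*)}+L\delta^2.$$
Since $T_pL\le128\kappa$,
$$\begin{aligned}
T_pE(x^*)&\ge32V(x^*)-64\delta^2-256\kappa\delta\sqrt{V(x^*)}-128\kappa\delta^2\\
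&\ge16V(x^*)-1216\kappa^2\delta^2.
\end{aligned}$$
Together with (7) and (8), this gives for run $p$
$$R_j^2\le\tfrac1{16}R_{j-1}^2+16s_j^2+(9\kappa\delta)^2.\tag{18}$$

(i) Choose $n_0$ so that the leader $p$ does not change after round $n_0$. If $p=k^*$, then (13) holds for every $\varepsilon$, by (15).

If $p<k^*$, each sweep of run $p$ passes (16) at all sufficiently late points of run $k^*$. These converge to $x^*$, by (17) and Theorem 7. Letting $\delta\to0$ in (18), we again obtain (13) for every $\varepsilon$.

The leader receives one call in each round, so Lemma 6 proves (i). Strong convergence follows.

(ii) We have $k^*+1\lesssim\ln(2\kappa)\lesssim\mathcal N(\varepsilon)$. For a suitable $\Gamma'$, the number (17) is therefore at least $\Gamma\mathcal N(\varepsilon)$. The current point of run $k^*$ is then within $5\varepsilon$ of $x^*$, which settles the case $p=k^*$.

Otherwise every completed sweep of run $p$ satisfies (18) with $\delta\le5\varepsilon$. Since $\mathcal N$ is nonincreasing, Lemma 6 applies to run $p$ with $45\kappa\varepsilon$ in place of $\varepsilon$. □

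Part (i) recovers the bound of Algorithm 1, but $n_0$ is not explicit. Part (ii) is uniform over problems, at the price of factors depending on $\kappa$.

**Corollary 9.** *Suppose that $\varphi(r)\le\Lambda r^\gamma$ with $\Lambda>0$ and $0<\gamma\le1$, as in Lemma 3(i) or (ii), and that $(\Lambda r^\gamma,\nu,M)$ is admissible. If $\gamma(1+\nu)<2$, the error of either algorithm after $n$ calls is*
$$O\Big(n^{-\frac{\gamma(1+3\nu)}{4-2\gamma(1+\nu)}}\Big),$$
*with a problem-dependent constant. If $\gamma=\nu=1$, both algorithms reach distance $\varepsilon$ within $O\big((\kappa+\sqrt{\Lambda M/\eta})\ln(1/\varepsilon)\big)$ calls as $\varepsilon\to0$, with an absolute constant.*

*Proof.* Insert $K(s)^q=M(\Lambda/\eta)^{1/\gamma}s^{1+\nu-2/\gamma}$ in (12), and apply Theorems 7 and 8(i). □

## 4. Optimality

Fix $\eta,L,M,R>0$, $\nu\in[0,1]$ and a modulus $\psi$. Consider all problems with constants $L,\eta$ and any finite number of constraints such that $\|x^*\|\le R$, $\varphi\le\psi$, and (3) holds on $H$. Let $N^*(\varepsilon)$ be the least $n$ for which some deterministic method finds, on each of these problems, a point within $\varepsilon$ of $x^*$ using at most $n$ calls. The method may know all the parameters.

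**Theorem 10.** *Let $\dim H=\infty$, $\kappa\ge2$ and $0<\varepsilon\le R/16$. Then*
$$\gamma_\nu\Big(\kappa\ln\frac R\varepsilon+\mathcal I(16\varepsilon,R)\Big)\le N^*(\varepsilon)\lesssim\kappa\ln\frac R\varepsilon+\mathcal I\Big(\frac\varepsilon8,R\Big),$$
*where $\gamma_\nu>0$ depends only on $\nu$.*

*Proof.* For the upper bound, use (11) with $v_0=0$, $T=64/\eta$ and the tolerances $r_j=\rho(s_j)$, where now $s_j=2^{-j}R$. Inequality (15) gives $R_j\le2s_j$ by induction. By Lemma 5 with $b=12s_j$ and by (5), sweep $j$ takes $\lesssim\kappa+\mathcal I(s_j/2,s_j)$ calls. Stop at the first $j$ with $2s_j\le\varepsilon$ and sum.

For the lower bound, put $n=N^*(\varepsilon)$. We apply Lemma 4 to three families, writing $\xi_i=\langle x,e_i\rangle$ for $i\ge1$.

*Step 1: the operator term.* Let $\chi=e^{-\tau}$, where $\sinh\tau=1/(\kappa-1)$. Choose the constant $\xi_0>0$ so that $x^*=\xi_0\sum_{i\ge1}\chi^ie_i$ has norm $R$. Take $c\equiv-1$ and
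$$Fx=\eta x+\frac{L-\eta}2\sum_{i\ge1}(\xi_{i+1}-\xi_{i-1})e_i.$$
The linear part of the sum is skew and has norm at most $2$. So $F$ is $L$-Lipschitzian and $\eta$-strongly monotone. Also $Fx^*=0$, whence $\varphi=0$.

Lemma 4 applies and gives $R\chi^n\le\varepsilon$. Since $\tau\le1/(\kappa-1)$,
$$n\ge(\kappa-1)\ln(R/\varepsilon)\ge\tfrac12\kappa\ln(R/\varepsilon)\ge1.\tag{19}$$

*Step 2: the integral for $\nu<1$.* Put $s=6\varepsilon$ and suppose that $n\le K(s)/4096$. Let $\delta=s/\sqrt{32n^3}$ and
$$f_0(x)=\max_{1\le i\le2n}\big((3n+1-i)\delta-\xi_i\big),\qquad f(x)=\min_z\Big(f_0(z)+\frac{\|z-x\|^2}\delta\Big).$$
The Moreau envelope $f$ is convex and $1$-Lipschitzian, its gradient is $(2/\delta)$-Lipschitzian, and $f_0-\delta/4\le f\le f_0$. Its linearization error at distance $d$ is at most $\min\{2d,d^2/\delta\}\le2\delta^{-\nu}d^{1+\nu}$. Hence $c=\frac12M\delta^\nu f$ satisfies (3). Take $Fx=\eta x$.

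To check the hypothesis of Lemma 4, let $t\le2n$ and $\xi_i=0$ for $i\ge t$. Keep only the first $t$ pieces of $f_0$, and let $z$ be the resulting minimizer in the definition of $f(x)$. Then $\|z-x\|\le\delta/2$. At $z$, piece $t$ exceeds each later piece by at least $\delta-\delta/\sqrt2>0$, so $z$ is also the minimizer for $f_0$. Thus $f(x)$ and $\nabla f(x)=2(x-z)/\delta$ depend only on $x,e_1,\dots,e_t$.

The point $\bar x=4n\delta\sum_{i\le2n}e_i$ has norm $s$, and $f_0(\bar x)=-n\delta$. Therefore
$$c(\bar x)\le-\tfrac1{64}Ms^{1+\nu}n^{-q}\le-\rho(s).$$
In particular $\|x^*\|\le s\le R$. If $c(x)\le r$ and $\lambda=r/(r+\rho(s))$, then $(1-\lambda)x+\lambda\bar x\in C$, so $\|x^*\|^2\le\|x\|^2+\lambda s^2$. By Lemma 3(iii) and concavity,
$$\varphi(r)\le\eta s^2\min\{1,r/\rho(s)\}\le\psi(r).$$
The problem thus belongs to the class.

Since $f_0(x^*)\le\delta/4$, we have $\langle x^*,e_i\rangle\ge n\delta$ for $i\le2n$. Lemma 4 produces an error of at least $n^{3/2}\delta=s/\sqrt{32}>\varepsilon$, a contradiction. Using (5), we conclude that
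$$n>\frac{K(6\varepsilon)}{4096}\ge\frac{1-\nu}{8192}\,\mathcal I(16\varepsilon,R).\tag{20}$$

*Step 3: the integral for $\nu=1$.* Here the smallest scale need not dominate the integral, so we build a problem whose scales must be resolved one after another. We prove that
$$n+1\ge\tfrac1{11}\mathcal I(16\varepsilon,R)-\ln(R/\varepsilon).\tag{21}$$
Put $k(s)=K(s)/11$. If $k(16\varepsilon)<1$, then (21) is trivial. Otherwise let $\sigma_0$ be the largest point of $[16\varepsilon,R]$ with $k(\sigma_0)\ge1$. For $i\ge0$ define
$$k_i=k(\max\{\sigma_i,8\varepsilon\}),\quad\sigma_{i+1}=\frac{\sigma_i}{\sqrt{1+2/k_i}},\quad S_i=\frac{\sigma_i^2}{32},\quad u_i=\sqrt{\frac{S_i}{k_i+2}}.$$
The sequence $(k_i)$ is nondecreasing, bounded and at least $1$. Consequently $(u_i)$ decreases, $S_i\to0$, and
$$S_{i+1}=k_iu_i^2\ge S_i/3,\qquad\sum_{i\ge t}u_i^2=S_t/2.$$

Let $x^*=\sum_{i\ge1}u_ie_i$, so that $\|x^*\|\le R$; we shall see that this point is the solution. With the constant $\xi_0=u_0$, set
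$$\beta_i=\Big(1+\frac1{k_i}\Big)\frac{u_{i+1}}{u_i}\le2,\qquad\ell_i(x)=\beta_i\xi_i-\xi_{i+1},\qquad\lambda_i=k_i(k_{i+1}+2).$$
Then $\ell_i(x^*)=u_{i+1}/k_i$. From $(k_{i+1}+2)u_{i+1}^2=k_iu_i^2$ we get
$$\begin{gathered}\lambda_i\ell_i(x^*)=(k_{i+1}+2)u_{i+1},\qquad\beta_i\lambda_i\ell_i(x^*)=(k_i+1)u_i,\\(k_{i+1}+2)\beta_i^2=k_i(1+1/k_i)^2.\end{gathered}\tag{22}$$

Since $(\lambda_i)$ is nondecreasing and bounded, the nonempty sets $B_l=\{i\ge0:2^{l-1}<\lambda_i\le2^l\}$ are finitely many consecutive intervals. Take $Fx=\eta x$ and one constraint for each of them:
$$c_l(x)=\frac M9\sum_{i\in B_l}2^{-l}\lambda_i\big(\ell_i(x)^2-\ell_i(x^*)^2\big).$$
These are continuous convex quadratics, and they satisfy (3) because $\beta_i\le2$. If $\xi_i=0$ for $i\ge t$, then $\ell_i(x)=0$ for $i\ge t$. So Lemma 4 applies.

For $0\le t\le\infty$ put $\Phi_t(x)=\sum_{i<t}\lambda_i(\ell_i(x)^2-\ell_i(x^*)^2)$, and let $S_\infty=0$. We claim that
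$$\|x^*\|^2-\|x\|^2\le\Phi_t(x)+9S_t,\quad x\in H.\tag{23}$$
Write $h_i=\xi_i-u_i$, so that $h_0=0$. Put $d_i=\beta_ih_i-h_{i+1}$ and $W=\|x-x^*\|^2+\sum_{i<t}\lambda_id_i^2$. By (22),
$$\|x\|^2-\|x^*\|^2+\Phi_t(x)=W+2\Big(\sum_{i>t}u_ih_i-(k_t+1)u_th_t\Big).\tag{24}$$
Indeed, for $1\le i<t$ the coefficient of $2h_i$ is $u_i+(k_i+1)u_i-(k_i+2)u_i=0$. For $t=\infty$ the bracket is absent, and (23) follows.

Let $t$ be finite. From $h_{i+1}^2\le(1+1/k_i)\beta_i^2h_i^2+(1+k_i)d_i^2$ and (22),
$$(k_{i+1}+2)h_{i+1}^2\le(k_i+2)h_i^2+5h_i^2+2\lambda_id_i^2.$$
Summing over $i<t$ gives $(k_t+2)h_t^2\le5W$. The bracket in (24) therefore has absolute value at most
$$\sqrt{S_tW/2}+\sqrt{5S_tW}\le3\sqrt{S_tW}.$$
Since $W-6\sqrt{S_tW}\ge-9S_t$, the claim is proved.

The point $x^*$ is feasible, and $\Phi_\infty\le0$ on $C$. By (23), $x^*=P_C0$, so it is the solution.

We now verify that $\varphi\le\psi$. Let $r=\rho(s)$ with $s>0$, and let $c(x)\le r$. Choose $l\in\mathbb Z$ with $3k(s)^2\le2^l<6k(s)^2$. Let $t$ be the first index with $\lambda_t>2^l$, or $t=\infty$ if there is none. Since $K(s)^2=Ms^2/r$, summing over the nonempty blocks gives
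$$\Phi_t(x)=\frac9M\sum_{l'\le l}2^{l'}c_{l'}(x)\le\frac{108\,k(s)^2r}M\le s^2.$$
If $t<\infty$, then $3k_{t+1}^2\ge\lambda_t>3k(s)^2$. This forces $\sigma_{t+1}<s$, and so $9S_t\le27S_{t+1}\le s^2$. In either case (23) and Lemma 3(iii) give $\varphi(r)\le\eta s^2=\psi(r)$.

The problem thus belongs to the class. Lemma 4 gives $\varepsilon^2\ge S_{n+1}/2$, that is, $\sigma_{n+1}\le8\varepsilon$. Hence $[8\varepsilon,\sigma_0]$ is covered by at most $n+1$ intervals $[\sigma_{i+1},\sigma_i]$ with $\sigma_i>8\varepsilon$. On each of them $2s\ge\sigma_i$, so $k(2s)\le k_i$; moreover $\ln(\sigma_i/\sigma_{i+1})\le1/k_i$. Therefore
$$n+1\ge\int_{8\varepsilon}^{\sigma_0}k(2s)\frac{ds}s\ge\int_{16\varepsilon}^{\sigma_0}k(s)\frac{ds}s.$$
Since $k<1$ on $(\sigma_0,R]$, this proves (21).

Combining (19) with (20) or (21) completes the proof. □

**Remark 11.** Theorem 10 shows that the rates of Corollary 9 are optimal on the classes $\varphi(r)\le\Lambda r^\gamma$. It also covers behaviour that no power law describes. For example, if $\nu=1$ and $\psi(r)=r\ln(1/r)$ near $0$, then $N^*(\varepsilon)$ has exact order $\ln^{3/2}(1/\varepsilon)$ as $\varepsilon\to0$. The lower bounds concern the worst case over a class, for deterministic methods in infinite dimension. They do not exclude faster convergence on an individual problem.
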